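# The Exact Trade-off Between Gaussian Differential Privacy and Regret in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal problem-dependent regret of Bernoulli bandits under $\eta$-Gaussian differential privacy (GDP), including its leading constant. The result holds for every instance with a unique best arm and every $e^{-\sqrt{\ln T}}\le\eta\le1$, where $T$ is the horizon. The Lai–Robbins constant is attainable if and only if $\eta\sqrt{\ln T}\to\infty$. If $\eta\sqrt{\ln T}\to0$, the optimal regret with $K$ arms is $(1+o(1))(K-1)\sqrt{\ln T}/\eta$. Our algorithm, DP-Scatter, is anytime and explores in randomly chosen rounds. We also find the exact trade-off for the per-observation guarantee that standard privacy analyses give. It is strictly worse at every finite value of $\eta\sqrt{\ln T}$, by a factor $\sqrt2$ under strong privacy. The lower bound rests on a group privacy inequality for algorithms that read only a few of the changed entries.

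## 1. Introduction

This paper asks how much regret a given amount of privacy must cost. A bandit algorithm repeatedly chooses one of $K$ arms and observes its reward. When rewards belong to individuals, the sequence of choices should reveal little about any one of them.

Ou et al. (2024) showed that Thompson Sampling with Gaussian priors is $O(\sqrt T)$-GDP. Hu et al. (2025) improved this trade-off with DP-TS-UCB, which has $O(\ln T)$ regret under $\tilde O(T^{1/4})$-GDP and $O(\ln^2T)$ regret under $O(1)$-GDP. They conjectured that their improvement costs the anytime property and some worst-case regret. They also proposed problem-dependent GDP as the main direction for future work. Two questions lie behind this line of research. What is the best possible trade-off? And can random exploration provide privacy that noisy averages cannot?

We answer both, starting from the following observation. Under $\eta$-GDP, changing one reward may multiply a probability $e^{-u}$ by about $e^{\eta\sqrt{2u}}$. Near round $t$, a good learner explores in roughly a $1/t$ fraction of the rounds. Suppose it chooses those rounds at random. For a fixed individual, the event that her reward is used and an outcome of probability $e^{-u}$ follows then has probability about $e^{-u}/t$. Her reward may therefore receive weight $\eta\sqrt{2(u+\ln t)}$, although everybody sees which rounds were chosen.

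Late samples are thus worth more than early ones. However, the learner can wait until round $t$ only if its error probability is already about $1/t$. The optimal trade-off balances these two effects.

**Preview of results.** Theorem 4.2 gives matching upper and lower bounds, both for the GDP definition of Hu et al. and for its per-observation variant. Theorems 5.1 and 5.2 show that an anytime algorithm attains the first of these bounds as $\eta\to0$. Theorem 6.2 shows that an algorithm with logarithmic regret cannot be $o(1/\sqrt{\ln T})$-GDP even at a single instance, however small its gaps.

## 2. Learning Problem

### 2.1 Stochastic Bandits

The input is a table $X$ whose row $t$ is $(X_1(t),\dots,X_K(t))\in[0,1]^K$, with $K\ge2$. In round $t$ the algorithm pulls arm $i_t$ and sees only $X_{i_t}(t)$. Its output is the *path* $(i_1,\dots,i_T)$, whose law we denote by $\mathbb P_X$. The probability of a path depends only on the entries that this path reads.

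An *instance* is a vector $\mu\in(0,1)^K$ with a unique best arm, labelled $1$ in the analysis. The entries $X_i(t)$ are independent Bernoulli variables with means $\mu_i$. Let $\Delta_i=\mu_1-\mu_i$, and let $N_i(T)$ count the pulls of arm $i$. The regret is $\mathcal R(T)=\sum_i\Delta_i\mathbb E N_i(T)$.

A family of algorithms, one for each horizon, is *consistent* if $\mathcal R(T)\le T^{o(1)}$ on every instance. Asymptotic statements keep the instance fixed. We write $L=\ln T$, and $\mathrm{kl}$ for the Bernoulli relative entropy.

### 2.2 Differential Privacy

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put
$$g_\eta(p)=\Phi(\Phi^{-1}(p)-\eta).$$
This function is increasing and convex, with $g_\eta(0)=0$ and $g_\eta\circ g_{\eta'}=g_{\eta+\eta'}$.

**Definition 2.1 (GDP).** An algorithm is $\eta$-GDP if $\mathbb P_{X'}(E)\ge g_\eta(\mathbb P_X(E))$ for all tables $X,X'$ differing in one row and all sets $E$ of paths.

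This is equivalent to the trade-off function definition used by Hu et al. (2025). It protects the individual who arrives in a given round. One may instead protect the individual who supplies a given observation.

**Definition 2.2 (Pull-indexed GDP).** Let the input be an array whose entry $(i,s)$ is returned at the $s$-th pull of arm $i$. An algorithm is *pull-indexed $\eta$-GDP* if the same inequality holds for arrays differing in one entry.

The usual privacy proofs follow one observation through the noisy statistics that contain it, and so establish both properties.

We use the following results of Dong et al. (2022). Adding $\mathcal N(0,\eta^{-2})$ to a sum of rewards is $\eta$-GDP. GDP is preserved by post-processing and, by convexity, by data-independent mixing. Finally, $\eta$-GDP is equivalent to $(\varepsilon,\delta_\eta(\varepsilon))$-DP for all $\varepsilon\ge0$, where
$$\delta_\eta(\varepsilon)=\Phi\Big(-\frac\varepsilon\eta+\frac\eta2\Big)-e^\varepsilon\Phi\Big(-\frac\varepsilon\eta-\frac\eta2\Big)=\int_0^\eta\varphi\Big(\frac\varepsilon s-\frac s2\Big)ds.\tag{1}$$
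The second equality follows by differentiating in $\eta$.

## 3. Related Work

Without privacy, the optimal regret is asymptotic to $\sum_{i\ne1}\Delta_i\ln T/\mathrm{kl}(\mu_i,\mu_1)$ (Lai and Robbins, 1985). Under pure $\varepsilon$-DP, the optimal order is due to Shariff and Sheffet (2018) and Sajed and Sheffet (2019). Azize et al. (2025) found the exact Bernoulli constant, in which the relative entropy becomes $\min_x\{\varepsilon|x-\mu_i|+\mathrm{kl}(x,\mu_1)\}$. We borrow their idea of passing through an intermediate environment. Under GDP, that environment has to vary over time. Recent work also treats private fixed-budget identification (Chen et al., 2026).

The closest work for Gaussian-type privacy is Azize and Basu (2024). Their AdaC-UCB, analysed under concentrated DP, has regret $O(\sum_{i\ne1}\ln T/\Delta_i+K\sqrt{\ln T}/\eta)$ in our notation. Their lower bounds are minimax bounds and match up to logarithmic factors. They also show that different input conventions for private bandits cease to agree outside pure DP. We are not aware of an earlier exact problem-dependent trade-off under GDP.

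Random participation times are known to amplify privacy when they are secret (Balle et al., 2020). Here they are public. Our algorithm's outer structure, which estimates the instance, verifies the estimate and falls back on a safe algorithm, follows Lattimore and Szepesvári (2017).

## 4. The Optimal Trade-off

Fix $0<\mu<\lambda<1$ and put $\Delta=\lambda-\mu$. We describe how many samples of an arm with mean $\mu$ are needed to rule out the mean $\lambda$.

**Definition 4.1.** A *schedule* is a finite sequence of blocks $b=1,\dots,B$, with real *sizes* $m_b\ge0$ and *levels* $\ell_b\ge0$. For $x\in[\mu,\lambda]^B$, put $d_b=\eta m_b(x_b-\mu)$, $U_0=0$ and
$$U_b=U_{b-1}+d_b\sqrt{2(\ell_b+U_{b-1})}+d_b^2/2.\tag{2}$$
Equivalently, $\sqrt{2(\ell_b+U_b)}=\sqrt{2(\ell_b+U_{b-1})}+d_b$. The *evidence* after block $b$ is
$$V_b=\min_x\Big\{U_b+\sum_{a\le b}m_a\,\mathrm{kl}(x_a,\lambda)\Big\},\qquad V_0=0.$$
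A schedule is *admissible* if $\ell_b\le V_{b-1}$ for every $b$. Define
$$n^*_\eta(L;\mu,\lambda)=\inf\Big\{\sum_bm_b:\ \text{the schedule is admissible and }V_B\ge L\Big\}.$$
Let $n^\circ_\eta(L;\mu,\lambda)$ be the same quantity restricted to one block. It is the solution $n$ of
$$\min_{x\in[\mu,\lambda]}\big\{\tfrac12\eta^2n^2(x-\mu)^2+n\,\mathrm{kl}(x,\lambda)\big\}=L.$$

Block $b$ represents $m_b$ samples scattered over about $e^{\ell_b}$ rounds. An arm of mean $\lambda$ escapes notice if chance lowers its block means to $x$ and privacy hides the remaining excess. The two terms in $V_b$ are the exponents of these events.

**Theorem 4.2.** *Let $e^{-\sqrt{\ln T}}\le\eta_T\le1$, and put*
$$\mathcal R^*(T)=\sum_{i\ne1}\Delta_i\,n^*_{\eta_T}(\ln T;\mu_i,\mu_1).$$

1. *Every consistent family of $\eta_T$-GDP algorithms has $\mathcal R(T)\ge(1-o(1))\mathcal R^*(T)$ on every instance.*
2. *There is one family of $\eta_T$-GDP algorithms with $\mathcal R(T)\le(1+o(1))\mathcal R^*(T)$ on every instance.*
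3. *Both statements hold for pull-indexed GDP with $n^\circ$ in place of $n^*$.*

The three parts are proved in Section 6, Section 5 and Appendix D, respectively. The upper bounds extend to arbitrary rewards in $[0,1]$ with the same means, by rounding each reward $r$ to a Bernoulli$(r)$ bit (Agrawal and Goyal, 2012).

The next lemma, proved in Appendix B, describes the two curves.

**Lemma 4.3.** *For fixed $\mu,\lambda$, both $n^*/L$ and $n^\circ/L$ depend only on $h=\eta^2L$. Write $I=\mathrm{kl}(\mu,\lambda)$.*

1. *As $h\to\infty$, $n^*\sim n^\circ\sim L/I$.*
2. *As $h\to0$, $n^*\sim\sqrt L/(\eta\Delta)$ and $n^\circ\sim\sqrt{2L}/(\eta\Delta)$.*
3. *For every $h>0$, $L/I+\min\{L/I,\,1/(16\eta^2)\}\le n^*<n^\circ$.*

**Corollary 4.4.** *In the range of Theorem 4.2, a consistent family can attain the Lai–Robbins constant if and only if $\eta_T\sqrt{\ln T}\to\infty$. If $\eta_T\sqrt{\ln T}\to0$, the optimal regret is asymptotic to $(K-1)\sqrt{\ln T}/\eta_T$ under GDP, and to $\sqrt2$ times this under pull-indexed GDP.*

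| Algorithm | GDP parameter | Regret |
|---|---|---|
| TS-Gaussian (Ou et al.) | $O(\sqrt T)$ | $O(\ln T)$ |
| DP-TS-UCB (Hu et al.) | $\tilde O(T^{(1-\alpha)/4})$ | $O(\ln^{1+\alpha}T)$ |
| AdaC-UCB (Azize and Basu) | $\eta$ | $O(\ln T+\sqrt{\ln T}/\eta)$ |
| DP-Scatter, with matching lower bound | $\eta$ | $(1+o(1))\mathcal R^*(T)$ |

**Discussion.** The difference between $n^*$ and $n^\circ$ reflects a difference between the two promises. Definition 2.1 averages over whether an individual is selected for exploration. Conditionally on being selected, she may be less well protected. If the guarantee should attach to each observation used, then $n^\circ$ is the relevant curve.

## 5. DP-Scatter

### 5.1 DP-Scatter Algorithm

The only input besides $K$ is $\eta\le\bar\eta$, where $\bar\eta$ is a sufficiently small absolute constant. Set
$$w=\ln(1/\eta),\quad\gamma=w^{-1/8},\quad\rho=1+\gamma,\quad\eta_0=\eta/\rho^3,$$
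$$\ell_0=0,\qquad\ell_b=w^{3/2}\rho^{b-1},\qquad t_b=\lceil e^{\rho\ell_b}\rceil\quad(b\ge1).$$
A *noisy mean* of $m$ rewards is their sum plus fresh $\mathcal N(0,\eta^{-2})$ noise, divided by $m$.

**Algorithm 1 (DP-Scatter).** All rewards are first rounded to bits.

1. **Pilot.** Pull each arm $m_0=\lceil w^{0.9}/\eta\rceil$ times. Let $\hat\mu_i$ be its noisy mean, clipped to $[0,1]$. Choose a leader $J\in\arg\max_i\hat\mu_i$, and set $\lambda=\hat\mu_J-2\gamma$ and $\bar\mu_i=\hat\mu_i+\gamma$. Raise an alarm if $\lambda-\bar\mu_i<\gamma$ for some $i\ne J$. Otherwise write $n_i(\ell)=n^*_{\eta_0}(\ell;\bar\mu_i,\lambda)$ for $i\ne J$.

2. **Epochs.** Epoch $b=1,2,\dots$ consists of one window of $t_b$ rounds for each arm $i$ in turn.
   - If $i=J$, pull $J$ throughout. Raise an alarm if the window's noisy mean is below $\lambda+\gamma$.
   - If $i\ne J$, choose uniformly at random a set of
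   $$m_{i,b}=\big\lceil\rho^3\big(n_i(\ell_b)-n_i(\ell_{b-1})\big)+\sqrt{\ell_b}\big\rceil$$
   rounds of the window. Pull $i$ in those rounds. Pull $J$ in the others and discard its rewards. With $x_b$ the mean of the rewards from $i$, update this arm's statistic $U_b$ by (2), using $d_b=\eta_0m_{i,b}(x_b-\bar\mu_i)_+$. At the end of the window, continue with probability
   $$q_b=\big(1+e^{U_b-U_{b-1}-\sqrt{\ell_b}}\big)^{-1},$$
   and otherwise raise an alarm.

3. **Fallback.** After the first alarm, discard all data and run the $(\eta/2)$-GDP UCB algorithm of Fact A.2 forever.

We take $\bar\eta$ small enough that, for all $i\neq J$ and $b$,
$$\sum_{a\le b}\big(\sqrt{\ell_a}+\ln(m_{i,a}+1)\big)\le\frac{\gamma\ell_b}2,\qquad\sum_{a\ge1}\ell_a^{-1/2}\le\ln\rho,\qquad e^{-\gamma\ell_1/2}\le\frac{\gamma\eta}6.\tag{3}$$
To see that this is possible, note that $w\le\ell_a^{2/3}$ and $1/\gamma\le\ell_a^{1/12}$. Lemma B.1(d) gives $m_{i,a}=O(\ell_a/(\eta\gamma^2))$. The first sum is therefore $O(\ell_b^{2/3}/\gamma)=O(\ell_b^{3/4})$, whereas $\gamma\ell_b\ge\ell_b^{11/12}$. The second sum is $O(\gamma^5)$, and $\gamma\ell_1=w^{11/8}$. All these constants are absolute. In particular, (3) implies $m_{i,b}\le t_b$.

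### 5.2 Regret Analysis of DP-Scatter

**Theorem 5.1.** *On every instance, as $\eta\to0$, DP-Scatter satisfies*
$$\mathcal R(T)\le(1+o(1))\sum_{i\ne1}\Delta_i\,n^*_\eta(\ln T;\mu_i,\mu_1),$$
*uniformly over all $T$ with $\ln T\ge\ln^2(1/\eta)$.*

*Proof sketch.* After an accurate pilot, an alarm is unlikely and the block sizes telescope to about $n^*$. A wrong leader survives epoch $b$ with probability about $e^{-\rho^3\ell_b}$, which pays for the length of the next epoch. Appendix C contains the full proof.

Together with Theorem 5.2 below, this proves Theorem 4.2(2). Run DP-Scatter with $\eta=\min\{\eta_T,L^{-1/4},\bar\eta\}$. By Lemma 4.3(1), this reduction of $\eta_T$ changes $n^*$ only by a factor $1+o(1)$.

### 5.3 Privacy Analysis of DP-Scatter

**Theorem 5.2.** *DP-Scatter is $\eta$-GDP for every horizon.*

*Proof.* Condition on the randomness used for rounding, so that $X,X'$ are binary tables differing in row $\tau\le T$. If $\tau$ belongs to the pilot, the output is a post-processing of the pilot's Gaussian mechanism. Otherwise, condition on the pilot's outcome. If it is an alarm, Fact A.2 applies.

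So let $\tau$ lie in the window of arm $i$ in epoch $b$. Let $H$ be the event that an alarm precedes this window. The history before the window has the same law under both tables. Given a history in $H$, the remainder is $(\eta/2)$-GDP. If $i=J$, then given a history outside $H$, row $\tau$ enters one noisy mean only, and we are done.

Suppose $i\ne J$, and fix $\varepsilon\ge0$. The event $H$ contributes at most $\delta_{\eta/2}(\varepsilon)$ to $\mathbb P_X(E)-e^\varepsilon\mathbb P_{X'}(E)$. We show that $H^c$ contributes at most $\delta_\eta(\varepsilon)-\delta_{\eta/2}(\varepsilon)$.

**Reduction to one alarm time.** Let epoch $B$ contain round $T$. Draw arm $i$'s exploration sets $S=(S_1,\dots,S_B)$ in advance. Carry out its checks on the table regardless of other alarms. Let $\sigma$ be the first epoch in which its check fails, with $\sigma=B+1$ if none does. Given $S$, the probability that $\sigma=k$ is
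$$\pi_k=(1-q_k)\prod_{a<k}q_a,\qquad q_{B+1}:=0.$$
Write $\pi'_k$ for the same quantity on $X'$. Given $(S,\sigma)$, the law of the output restricted to $H^c$ does not depend on row $\tau$: the other checks read other windows, and the fallback starts after $\tau$. The contribution of $H^c$ is therefore at most
$$\mathbb P_X\{\ln(\pi_\sigma/\pi'_\sigma)>\varepsilon\}.\tag{4}$$
The log ratio vanishes unless $\tau\in S_b$. In that case $d_b$ changes by at most $\eta_0$, and the other $d_a$ do not change.

**Sensitivity.** Put $z_a=U_a-U_{a-1}$ and $Y_k=\sum_{a\le k}(z_a-\sqrt{\ell_a})_+$. A dot denotes differentiation in $d_b$. By (2), $\dot U_a=0$ for $a<b$, and
$$\dot U_b^2=2(\ell_b+U_b),\qquad\dot U_a^2=\dot U_{a-1}^2\Big(1+\frac{z_a}{\ell_a+U_{a-1}}\Big)\quad(a>b).$$
These derivatives are nonnegative and nondecreasing in $a$, so every $\dot z_a\ge0$. Because the levels increase and $U_a\ge Y_a$,
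$$\ell_b+U_b\le(\ell_b+Y_b)\Big(1+\sum_{a\le b}\ell_a^{-1/2}\Big),$$
$$1+\frac{z_a}{\ell_a+U_{a-1}}\le\big(1+\ell_a^{-1/2}\big)\frac{\ell_b+Y_a}{\ell_b+Y_{a-1}}\quad(a>b).$$
Multiplying and using (3) gives
$$\dot U_k^2\le2\rho(\ell_b+Y_k).\tag{5}$$

Next,
$$\dot\pi_k/\pi_k=q_k\dot z_k-\sum_{a<k}(1-q_a)\dot z_a,$$
where the first term is absent for $k=B+1$. This is a difference of two nonnegative terms. The second is at most $\dot U_{k-1}$. For the first, put $y=Y_k-Y_{k-1}$. Then $q_k\le e^{-y}$, so (5) and $\ell_b\ge1$ give
$$(q_k\dot z_k)^2\le2\rho e^{-2y}(\ell_b+Y_{k-1}+y)\le2\rho(\ell_b+Y_{k-1}).$$
Hence $|\dot\pi_k/\pi_k|\le\sqrt{2\rho(\ell_b+Y_{k-1})}$.

Also $0\le\dot Y_{k-1}\le\dot U_{k-1}$. By (5), $\sqrt{\ell_b+Y_{k-1}}$ is thus $1$-Lipschitz in $d_b$. Since $\eta_0\le\gamma$, it stays below $\rho$ times its value on $X$ as $d_b$ moves between its two values. Integrating,
$$|\ln(\pi_k/\pi'_k)|\le(\eta/\rho)\sqrt{2(\ell_b+Y_{k-1})},\tag{6}$$
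with $Y$ evaluated on $X$.

**Tail of the privacy loss.** Given $S$, the first $k$ checks all pass with probability at most $e^{-Y_k}$. Taking the first $k$ with $Y_k>y$ shows that $\mathbb P_X(Y_{\sigma-1}>y\mid S)\le e^{-y}$ for every real $y$. Moreover, (3) gives
$$\mathbb P(\tau\in S_b)=m_{i,b}/t_b\le e^{-\ell_b-\gamma\ell_b/2}.$$
Take $y=\rho^2\varepsilon^2/(2\eta^2)-\ell_b$. By (6), the probability (4) is at most
$$e^{-\gamma\ell_b/2}e^{-\rho^2\varepsilon^2/(2\eta^2)}\le\frac{\gamma\eta}6e^{-\rho^2\varepsilon^2/(2\eta^2)}\le\int_{\eta/\rho}^\eta\varphi\Big(\frac\varepsilon s-\frac s2\Big)ds.$$
The last step uses $\eta-\eta/\rho\ge\gamma\eta/2$ and $\varphi(\varepsilon/s-s/2)\ge\frac13e^{-\varepsilon^2/(2s^2)}$ for $s\le1$. By (1), the integral is at most $\delta_\eta(\varepsilon)-\delta_{\eta/2}(\varepsilon)$. ∎

## 6. Lower Bounds

### 6.1 Group Privacy for Rarely Read Entries

Tables drawn from two instances differ in a constant fraction of their rows, so ordinary group privacy is useless. The algorithm reads few of the differing entries, but it chooses them at random. The following lemma handles this situation.

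**Lemma 6.1.** *Let an algorithm be $\eta$-GDP, and let $t\ge1$ and $n\ge0$ be integers. Suppose $X,X'$ differ only in the entries of arm $i$ in a set $W$ of at most $t$ rounds. Suppose every path in $E$ pulls arm $i$ at most $n$ times in $W$. Then, with $M=(n+1)t$,*
$$\mathbb P_{X'}(E)/M\ \ge\ g_{n\eta}\big(\mathbb P_X(E)/M\big).$$

*Proof.* For a path $\omega$, let $R(\omega)$ be the set of rounds in $W$ in which it pulls $i$. Let $E_k=\{\omega\in E:|R(\omega)|=k\}$. For $S\subseteq W$, let $X^S$ agree with $X'$ on $S$ and with $X$ elsewhere. Then $\mathbb P_{X^S}(\omega)$ depends only on $S\cap R(\omega)$. Define
$$f_j=\binom kj^{-1}\sum_{\omega\in E_k}\ \sum_{S\subseteq R(\omega),\,|S|=j}\mathbb P_{X^S}(\omega),$$
so that $f_0=\mathbb P_X(E_k)$ and $f_k=\mathbb P_{X'}(E_k)$.

Fix $j<k$. As in Owen's (1972) formula for the Shapley value, draw $\theta$ uniformly from $[0,1]$, and put each round of $W$ into $S$ independently with probability $\theta$. For $\tau\in W$, let
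$$E_{\tau,S}=\{\omega\in E_k:\tau\in R(\omega),\ |(S\cap R(\omega))\setminus\{\tau\}|=j\},$$
$$p_\tau=\mathbb E_S\,\mathbb P_{X^{S\setminus\{\tau\}}}(E_{\tau,S}),\qquad p'_\tau=\mathbb E_S\,\mathbb P_{X^{S\cup\{\tau\}}}(E_{\tau,S}).$$
GDP and Jensen's inequality give $p'_\tau\ge g_\eta(p_\tau)$.

The trace of $S$ on $R(\omega)\setminus\{\tau\}$ equals a given $j$-set with probability $j!(k-1-j)!/k!$. In $\sum_\tau p_\tau$, each $j$-subset of $R(\omega)$ arises from $k-j$ choices of $\tau$. In $\sum_\tau p'_\tau$, each $(j+1)$-subset arises from $j+1$ choices. Therefore
$$\sum_\tau p_\tau=f_j,\qquad\sum_\tau p'_\tau=f_{j+1}.$$
Padding these sums with zeros to $t$ terms, Jensen's inequality gives $f_{j+1}/t\ge g_\eta(f_j/t)$. Iterating gives $\mathbb P_{X'}(E_k)/t\ge g_{n\eta}(\mathbb P_X(E_k)/t)$. Average over $k=0,\dots,n$ and apply Jensen's inequality once more. ∎

### 6.2 Proof of Theorem 4.2(1)

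Fix $i\ne1$ and $\lambda\in(\mu_1,1)$. Write $\eta=\eta_T$ and $n^*=n^*_\eta(L;\mu_i,\lambda)$. Lemma B.1(d) gives $n^*=T^{o(1)}$. We prove that, for every $\xi\in(0,1)$,
$$\mathbb P_\mu\{N_i(T)\le(1-\xi)n^*\}\to0.$$
The theorem follows by letting $\xi\downarrow0$ and $\lambda\downarrow\mu_1$, using Lemma B.1(c).

Suppose the probability stays bounded away from zero along a subsequence. Fix constants $r>1$ and $B$, to be chosen below. In this proof, put $\ell_b=r^{b-B}L$ and $T_b=\lfloor e^{\ell_b}\rfloor$ for $1\le b\le B$. Put $T_0=0$ and $W_b=(T_{b-1},T_b]$.

Round the number of pulls of $i$ in each window up to a multiple of $\xi n^*/(2B)$. On the event above, the rounded vector takes a bounded number of values. Hence there are $m_1,\dots,m_B$ with sum at most $(1-\xi/2)n^*$ such that, with probability at least a constant $c>0$, arm $i$ is pulled at most $m_a$ times in every $W_a$. Let $V_b$ be the evidence of the schedule $(m_a,\ell_a)_{a\le B}$. We claim that
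$$V_b\ge\ell_b-o(L)\quad\text{for each }b.\tag{7}$$

**An intermediate environment.** Fix $b$. We may assume $V_b\le L$. Let $x$ attain $V_b$, so that $d_a\le\sqrt{2L}$ for $a\le b$. Draw $X$ from $\mu$. Obtain $X'$ by independently turning zeros of arm $i$ into ones, so that its mean in $W_a$ becomes $x_a$ for $a\le b$. Let $G=G(X,X')$ consist of the paths of length $T_b$ with the following properties.

- (i) Arm $i$ is pulled at most $m_a$ times in each $W_a$.
- (ii) In each $W_a$, at most $k_a=\lfloor(d_a+L^{1/3})/\eta\rfloor$ of these pulls read an entry where $X\ne X'$.
- (iii) The log likelihood ratio of the means $x_a$ against $\lambda$, evaluated on the entries of $X'$ at the pulls of $i$, is at most $\sum_{a\le b}m_a\mathrm{kl}(x_a,\lambda)+L^{2/3}$.

Run the algorithm on $X$. The pair $(X_i(t),X'_i(t))$ is independent of $i_t$ and of the past. Restrict the sums in (ii) and (iii) to the first $\lfloor m_a\rfloor$ pulls in each window. Their compensators are then at most $d_a/\eta$ and $\sum_am_a\mathrm{kl}(x_a,\lambda)$. Their martingale parts have variances at most $\sqrt{2L}/\eta$ and $O(\sum_am_a(\lambda-x_a)^2)=O(L)$, respectively.

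By Chebyshev's inequality, the probability that (i) holds while (ii) or (iii) fails tends to zero. Thus $\mathbb E\,\mathbb P_X(G)\ge c/2$ for large $T$. With probability at least $c/4$, the pair of tables satisfies $\mathbb P_X(G)\ge c/4$.

**The privacy step.** Fix such a pair. Change $X$ into $X'$ one window at a time, in chronological order. Apply Lemma 6.1 to $G$ and to the rounds of $W_a$ in which the tables differ. Its parameters satisfy
$$\ln M=\ln((k_a+1)T_a)\le\ell_a+o(L),\qquad k_a\eta\le d_a+L^{1/3}.$$
By Fact A.1, the negative log probability of $G$ grows at most according to (2), up to an error $o(L)$ at each step. There are at most $B$ steps, so $\mathbb P_{X'}(G)\ge e^{-U_b-o(L)}$.

**The statistical step.** Averaging over the tables, a run on $X'$ satisfies (i) and (iii) with probability at least $e^{-U_b-o(L)}$. These two conditions depend only on the observed history. Change measure to the instance in which arm $i$ has mean $\lambda$ and the other means are unchanged. There, (i) has probability at least $e^{-V_b-o(L)}$. On (i), the regret in that instance is at least $(\lambda-\mu_1)(T_b-n^*)=e^{\ell_b-o(L)}$. Consistency now gives (7).

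**An admissible schedule.** Multiply all sizes by $r^2$. By Lemma B.1(b) and (7), the evidence after block $b$ becomes at least $r\ell_b$ for large $T$. Prepend a block of level zero and size $n^\circ_\eta(\ell_1;\mu_i,\lambda)$. The resulting schedule is admissible and has evidence at least $L$.

By Lemma B.1(d), the added block has size at most $Cr^{(1-B)/2}n^*$, where $C$ depends only on $\mu_i,\lambda$. Therefore
$$n^*\le\big(Cr^{(1-B)/2}+r^2(1-\xi/2)\big)n^*.$$
Choosing $r$ close to $1$ and then $B$ large gives a contradiction. ∎

### 6.3 Problem-Dependent GDP

We formalise problem-dependent privacy in the spirit of Hall et al. (2013). Draw all rows other than $\tau$ from the mean vector $p\in(0,1)^K$, and reveal them along with the path. An algorithm is *$\eta$-GDP at $p$* if, for every $\tau$ and every two values of row $\tau$, the two joint laws satisfy the GDP inequality. Ordinary $\eta$-GDP implies this at every $p$.

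**Theorem 6.2.** *Suppose a consistent family is $\eta_T$-GDP at one vector $p$, where $e^{-\sqrt{\ln T}}\le\eta_T\le1/\sqrt{\ln T}$. Let the instance $\mu$ agree with $p$ outside coordinate $i$. Then, for large $T$,*
$$\mathbb E_\mu N_i(T)\ge c\,(\ln T/\eta_T)^{2/3},$$
*where $c>0$ depends only on a lower bound for $\min\{p_i,1-p_i\}$.*

The proof is in Appendix E.

**Discussion.** Suppose a consistent family has $O(\ln T)$ regret at $(1/2,1/4)$. Then its GDP parameter at $(1/2,1/2-\Delta)$ is at least $c'/\sqrt{\ln T}$, with one constant $c'$ for all $\Delta\in[0,1/4]$. This order is already achievable on all tables at once. An algorithm with logarithmic regret therefore cannot make its GDP parameter vanish with the unknown gap.

## 7. Conclusion

We have identified the first-order trade-off between GDP and problem-dependent regret. Randomly timed exploration strictly improves on every pull-indexed GDP algorithm when $\eta\sqrt{\ln T}$ is bounded. As $\eta\to0$, knowing the horizon brings no first-order advantage, so optimal privacy need not cost the anytime property.

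The results are asymptotic, and the parameters of DP-Scatter were chosen for the proof rather than for practice. We do not address the worst-case regret part of the conjecture of Hu et al. It also remains open whether an anytime pull-indexed algorithm attains $n^\circ$.

## Appendix A. Useful facts

Throughout the appendices, $Z=L+\sqrt L/\eta$.

**Fact A.1.** *Let $M\ge1$ and $U,d\ge0$. If probabilities $P,P'$ satisfy $P\ge e^{-U}$ and $P'/M\ge g_d(P/M)$, then*
$$-\ln P'\le U+d\sqrt{2(\ln M+U)}+d^2/2+d.$$

*Proof.* Put $z=\sqrt{2(\ln M+U)}$, so that $P/M\ge e^{-z^2/2}\ge\Phi(-z)$. The ratio $g_d(p)/p$ is nondecreasing, and $\varphi(s)/\Phi(-s)\le s+1$ for $s\ge0$. Hence
$$P'/P\ge\Phi(-z-d)/\Phi(-z)\ge e^{-dz-d^2/2-d}.\qquad∎$$

The fallback is a version of AdaC-UCB (Azize and Basu, 2024).

**Fact A.2.** *There is an anytime algorithm that is $(\eta/2)$-GDP under both definitions and has regret $O(Z)$ on every instance, for all $T\ge2$.*

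*Proof.* Divide each arm's rewards into consecutive batches of sizes $1,2,4,\dots$. When a batch of size $n$ is complete, add $\mathcal N(0,4/(\eta n)^2)$ to its mean. The result is sub-Gaussian with variance proxy $v_n=1/(4n)+4/(\eta n)^2$. After pulling each arm once, pull the arm that maximises its latest estimate plus $\sqrt{6v_n\ln t}$.

Given the history before a changed reward is read, that reward enters one known batch whose noise is still fresh. This proves privacy.

In round $t$, outside an event of probability $2t^{-2}$, pulling $i\ne1$ requires $24v_n\ln T\ge\Delta_i^2$. This forces $n=O(Z)$. The latest complete batch contains at least a quarter of the arm's pulls, so $\mathbb EN_i(T)=O(Z)$. ∎

## Appendix B. Proofs for Lemma 4.3

**Lemma B.1.**

- (a) *The evidence $V_b$ is nondecreasing in $b$, in each size and in each level. Splitting a block into two of the same level preserves admissibility and the evidence at the original endpoints.*
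- (b) *Multiplying all sizes by $r\ge1$ multiplies each $V_b$ by at least $r$.*
- (c) *As $(\mu',\lambda',\eta'/\eta)\to(\mu,\lambda,1)$, we have $n^*_{\eta'}(L;\mu',\lambda')/n^*_\eta(L;\mu,\lambda)\to1$, uniformly in $L$ and $\eta$. The same holds for $n^\circ$.*
- (d) *With $I=\mathrm{kl}(\mu,\lambda)$,*
$$\max\Big\{\frac LI,\frac{\sqrt L}{\eta\Delta}\Big\}\le n^*\le n^\circ\le\frac{2L}{\Delta^2}+\frac{3\sqrt L}{\eta\Delta}.$$
- (e) *Let $0=\ell_0<\ell_1<\ell_2<\cdots$. The schedule with levels $\ell_b$ and sizes $n^*(\ell_b)-n^*(\ell_{b-1})$ has $V_b\ge\ell_b$ for every $b$.*

*Proof.* (a) Monotonicity is immediate from (2). At a fixed level, consecutive updates add their $d$'s. After a split, $U$ therefore depends only on the weighted average of the two means. By convexity of $\mathrm{kl}$, equal means are optimal. The second piece is admissible because evidence is nondecreasing.

(b) For fixed $x$, induction in (2) shows that the new $U_b$ is at least $rU_b$. The entropy term is multiplied by $r$.

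(c) Match $x=\mu+s(\lambda-\mu)$ with $x'=\mu'+s(\lambda'-\mu')$, for $s\in[0,1]$. The function $\mathrm{kl}(x,\lambda)/(\lambda-x)^2$ extends continuously and positively to $(0,1)^2$. So for any $r>1$, sufficiently close parameters put $\eta'(x'-\mu')$ and $\mathrm{kl}(x',\lambda')$ within a factor $r$ of their unprimed versions, for all $s$. Multiplying sizes by $r$ then transfers a schedule in either direction without loss of evidence.

(d) Taking every $x_b=\mu$ gives $V_B\le I\sum_bm_b$. Taking every $x_b=\lambda$ in an admissible schedule gives $\ell_b\le V_{b-1}\le U_{b-1}$. Then (2) implies $\sqrt{U_b}\le\sqrt{U_{b-1}}+\eta m_b\Delta$, and so $\sqrt{V_B}\le\eta\Delta\sum_bm_b$. For the upper bound, every $x$ satisfies $x-\mu\ge\Delta/2$ or, by Pinsker's inequality, $\mathrm{kl}(x,\lambda)\ge\Delta^2/2$.

(e) Take an admissible comparison schedule with evidence at least $\ell_b$ and total size $n^*(\ell_b)+\xi$. Lay out the blocks of each schedule consecutively on the positive half-line, and split both at all endpoints.

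A comparison block starting at $s<n^*(\ell_a)$ has level below $\ell_a$. Indeed, the prefix preceding it is admissible and too short to have evidence $\ell_a$. Thus, on $[0,n^*(\ell_b))$, the comparison levels are at most ours.

Removing the last $\xi$ units of the comparison schedule loses at most $\xi I$ evidence, as one sees by taking $x=\mu$ on them. By (a), $V_b\ge\ell_b-\xi I$. Here $\xi\ge0$ can be taken arbitrarily small. ∎

*Proof of Lemma 4.3.* Multiplying sizes, levels and evidence by $\eta^2$ reduces Definition 4.1 to $\eta=1$. This proves the scaling claim.

(1) Fix $r>1$ and choose $y\in(0,\Delta)$ with $r\,\mathrm{kl}(\mu+y,\lambda)\ge I$. Take one block of size $rL/I$. If $x\le\mu+y$, its entropy term is at least $L$. Otherwise its quadratic term is at least $L$ once $h$ is large. Combine this with Lemma B.1(d).

(2) Define $c_0=0$ and $c_b=c_{b-1}+2\sqrt{c_{b-1}}+1/2$. Then $\sqrt{c_b}-\sqrt{c_{b-1}}\to1$, so $\sqrt{c_B}/B\to1$. Fix $B$ and $\theta\in(0,1)$. Use $B$ blocks with common size $m$ and levels $\ell_b$ given by
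$$m=\frac{\sqrt{L/c_B}}{\theta\eta\Delta},\qquad\ell_b=\frac{Lc_{b-1}}{c_B}.$$
If $x_a\ge\mu+\theta\Delta$ for all $a\le b$, induction gives $U_b\ge Lc_b/c_B$. Otherwise the entropy term is at least $2m(1-\theta)^2\Delta^2$, which exceeds $L$ for small $h$. So the schedule is admissible and $V_B\ge L$.

Taking $B$ large and $\theta$ close to $1$ matches Lemma B.1(d). Taking $B=1$ gives the upper bound for $n^\circ$, and $x=\lambda$ gives its lower bound.

(3) Split an admissible schedule of total size $n$ at $s=\min\{n,1/(8\eta^2)\}$. The levels before $s$ are at most $sI$. Take $x=\lambda$ before $s$ and $x=\mu$ afterwards. With $d=\eta s\Delta$, Pinsker's inequality gives $d^2\le sI/16$. Hence
$$U_B\le d\sqrt{2sI}+d^2/2\le sI/2.$$
Thus $V_B\le(n-s/2)I$, which gives the first inequality.

For the strict inequality, split the block of size $n^\circ$ in half. The objective is strictly convex, with minimum $L$ at a point $x_1=x_2>\mu$. Raise the second level from $0$ to $V_1>0$. The objective does not decrease anywhere, and it increases wherever $x_2>\mu$. By compactness its minimum now exceeds $L$. By continuity, the same construction works with a slightly smaller total size. ∎

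## Appendix C. Proofs for Theorem 5.1

All estimates are uniform over $L\ge w^2$. By Lemma B.1(d), the claimed bound has order $Z$, so terms $o(Z)$ are negligible. The pilot costs at most $Km_0=o(Z)$.

Call the pilot *accurate* if $|\hat\mu_i-\mu_i|\le\gamma/2$ for all $i$. Before clipping, each estimate has variance proxy at most $2w^{-1.8}$. The pilot is therefore inaccurate with probability at most
$$\beta=2Ke^{-w^{1.55}/16}.$$
For small $\eta$, the leader's noisy mean in epoch $b$ has variance proxy at most $1/t_b$.

**Accurate pilot.** For small $\eta$, we have $J=1$ and the pilot raises no alarm. If epoch $b$ starts by round $T$, then $b=1$ or $t_{b-1}\le T$. In both cases $\ell_b\le L$. The number of pulls of $i\ne1$ during the epochs is thus at most
$$\rho^3n_i(L)+O(\sqrt L/\gamma)=(1+o(1))\,n^*_\eta(L;\mu_i,\mu_1),$$
by Lemma B.1(c).

In epoch $b$, the leader raises an alarm with probability at most $e^{-\gamma^2t_b/8}$. Another arm has $d_b>0$ with probability at most $e^{-\gamma^2\sqrt{\ell_b}/2}$, by Hoeffding's inequality. If $d_b=0$, it raises an alarm with probability at most $e^{-\sqrt{\ell_b}}$.

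Since $\gamma^2\ge\ell_b^{-1/6}$, each of these bounds is $O(\ell_b^{-1/2})$. By (3), the probability of any alarm is $o(1)$. The fallback therefore contributes $o(Z)$.

**Inaccurate pilot with $J=1$.** By Lemma B.1(d) and Fact A.2, the conditional regret is $O(Z/\gamma^2)$. Multiplying by $\beta$ gives $o(Z)$.

**Inaccurate pilot with $J\ne1$.** Condition on such a pilot. If it raises an alarm, the remaining regret is $O(Z)$. Otherwise, we claim that the first $b$ epochs pass without an alarm with probability at most
$$\exp(-\rho^3\ell_b+\gamma\ell_b/2).\tag{8}$$
If $\mu_J\le\lambda$, the leader's check in epoch $b$ passes with probability at most $e^{-\gamma^2t_b/2}$, which is smaller than (8).

If $\mu_J>\lambda$, then $\mu_1>\lambda$. The first $b$ checks of arm $1$ pass with probability at most $\mathbb E\exp(-U_b+\sum_{a\le b}\sqrt{\ell_a})$. As $U_b$ is nondecreasing in the rewards, we may replace $\mu_1$ by $\lambda$.

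Each of the $\prod_{a\le b}(m_{1,a}+1)$ possible vectors $x$ of block means then has probability at most $\exp(-\sum_am_{1,a}\mathrm{kl}(x_a,\lambda))$. Clipping $x_a$ to $[\bar\mu_1,\lambda]$ increases neither $U_b$ nor the entropy term. By (3), the passing probability is at most $e^{-V_b+\gamma\ell_b/2}$. Lemma B.1(e), (b) and (a) give $V_b\ge\rho^3\ell_b$. This proves (8).

Epoch $b+1$ has at most $2Ke^{\rho^2\ell_b}$ rounds, and $\rho^3-\rho^2\ge\gamma$. The expected total length of the epochs is therefore at most
$$Kt_1+2K\sum_be^{-\gamma\ell_b/2}=O(e^{2w^{3/2}}).$$
This case contributes $O(\beta(e^{2w^{3/2}}+Z))=o(Z)$. ∎

## Appendix D. Proofs for Theorem 4.2(3)

**Lower bound.** Fix $i\ne1$, $\lambda\in(\mu_1,1)$ and $\xi\in(0,1)$. Put $m=\lfloor(1-\xi)n^\circ_\eta(L;\mu_i,\lambda)\rfloor$. By Lemma B.1(b), one block of size $m$ and level zero has evidence $V\le(1-\xi)L$. Let $x$ attain $V$, and put $d=\eta m(x-\mu_i)$.

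Suppose that $E=\{N_i(T)\le m\}$ has probability bounded away from zero along a subsequence. Among the entries of arm $i$, this event depends only on the first $m$. Couple these monotonically with Bernoulli$(x)$ entries.

By Chebyshev's inequality, as in Section 6.2, two properties hold with probability $1-o(1)$. At most $(d+L^{1/3})/\eta$ entries change. And the new entries have log likelihood ratio at most $m\,\mathrm{kl}(x,\lambda)+L^{2/3}$ against the mean $\lambda$.

Iterate Definition 2.2 over the changed entries and apply Fact A.1 with $M=1$. Then change measure to the mean $\lambda$. In that instance, $E$ has probability at least $e^{-V-o(L)}$, so the regret is at least $T^{\xi-o(1)}$. This contradicts consistency. Let $\xi\downarrow0$ and $\lambda\downarrow\mu_1$.

**Upper bound.** As in Section 5.2, we may assume $\eta\to0$. Use the pilot and fallback of Algorithm 1, and replace the epochs by one check per arm.

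- Pull each $i\ne J$ exactly $m_i=\lceil\rho\,n^\circ_\eta(L;\bar\mu_i,\lambda)\rceil$ times. Raise an alarm if its noisy mean exceeds $\bar\mu_i$.
- Pull $J$ exactly $\lceil2Z/\gamma^2\rceil$ times. Raise an alarm if its noisy mean is below $\lambda+\gamma$.

If there is no alarm, pull $J$ until round $T$. Each reward enters at most one Gaussian mechanism, so both privacy definitions hold.

After an accurate pilot, $m_i=(1+o(1))n^\circ_\eta(L;\mu_i,\mu_1)$. Every check then has variance proxy $O(1/L)$ and margin at least $\gamma/2$. Since $\gamma^2L\to\infty$, an alarm has probability $o(1)$.

After any pilot, the checks take $O(Z/\gamma^2)$ rounds. A wrong leader passes them with probability at most $1/T$. Indeed, if $\mu_J\le\lambda$, its own check has variance proxy at most $\gamma^2/(2L)$ and margin $\gamma$. Otherwise $\mu_1>\lambda$. Using $\Phi(-d)\le e^{-d^2/2}$ for $d\ge0$ and summing over the block mean as in Appendix C, arm $1$ passes with probability at most $(m_1+1)e^{-\rho L}\le1/T$.

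Inaccurate pilots thus contribute $O(\beta Z/\gamma^2)=o(Z)$. ∎

## Appendix E. Proofs for Theorem 6.2

Let $0<\kappa\le\min\{p_i,1-p_i\}$. Put $D=(L/\eta)^{2/3}\ge L$ and $n=\lfloor2cD\rfloor$, where $c\le1/2$ is chosen below. Write $\mathbb P_v$ for the law of a run when coordinate $i$ of $p$ is replaced by $v$. For $0\le j\le k\le n$,
$$\mathbb P_v\{N_i(T)=k,\ \text{arm }i\text{ yields }j\text{ ones}\}=\binom kjv^j(1-v)^{k-j}f_{k,j},$$
where $f_{k,j}\in[0,1]$ does not depend on $v$.

Fix $j<k$. Let $E_\tau$ be the event that $N_i(T)=k$, that $i_\tau=i$, and that the other pulls of $i$ yield $j$ ones. It is determined by the path and the rows other than $\tau$. Draw those rows from $p$. Counting the zeros and the ones among the $k$ rewards gives
$$\sum_\tau\mathbb P(E_\tau\mid X_i(\tau)=0)=Af_{k,j},\qquad\sum_\tau\mathbb P(E_\tau\mid X_i(\tau)=1)=Af_{k,j+1},$$
where $A=(k-j)\binom kjp_i^j(1-p_i)^{k-1-j}\ge\kappa^n$.

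Privacy at $p$ and Jensen's inequality give $Af_{k,j+1}/T\ge g_\eta(Af_{k,j}/T)$. Put $M=T\kappa^{-n}$. Since $g_\eta(s)/s$ is nondecreasing,
$$f_{k,j+1}/M\ge g_\eta(f_{k,j}/M).$$
The same holds with $j$ and $j+1$ exchanged. Each $\mathbb P_v\{N_i(T)=k\}$ is an average of the $f_{k,j}$. Hence, for a fixed $\lambda\in(\max_ap_a,1)$,
$$\mathbb P_\lambda\{N_i(T)=k\}/M\ge g_{n\eta}\big(\mathbb P_{\mu_i}\{N_i(T)=k\}/M\big).$$

Suppose that $\mathbb P_{\mu_i}\{N_i(T)\le n\}\ge1/2$. Then some $k\le n$ has probability at least $e^{-U}$, where $U=\ln(2n+2)=o(L)$. We have $\ln M+U\le C_\kappa D$ and $n\eta\le2cL/\sqrt D\le2c\sqrt L$. Fact A.1 gives
$$-\ln\mathbb P_\lambda\{N_i(T)=k\}\le\big(2c\sqrt{2C_\kappa}+2c^2+o(1)\big)L\le L/2,$$
if $c$ is small enough in terms of $\kappa$. The regret under $\mathbb P_\lambda$ would then be $\Omega(\sqrt T)$, which consistency excludes for large $T$. Therefore $\mathbb E_\mu N_i(T)\ge(n+1)/2\ge cD$. ∎
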